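# CHARACTERIZING THE GAUSSIAN AMONG RADIAL PRIORS BY THE SHAPE OF MAXIMUM-ENTROPY BASIS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the radial priors whose maximum-entropy basis functions preserve shape. For nodes $\{x^i\}_{i=1}^n$ in $\mathbb R^d$, the basis functions $p_i(x)$ minimize the relative entropy with respect to $m_i(x)=w(|x-x^i|)$, subject to the reproduction of affine functions. We assume that $w$ is bounded and continuous, and positive precisely within some finite or infinite radius. We prove that each of the following requirements holds if and only if $w(r)=ce^{-\beta r^2}$ with $\beta\ge0$: variation diminution on all well-posed uniform grids on the line; preservation of monotonicity, or of convexity, on all well-posed nodal sets on the line; and unimodality of the basis functions on all well-posed nodal sets in any one dimension. For every compactly supported prior in this class, the approximant of a unit step has arbitrarily large total variation on suitable nodal sets. The proofs use Schoenberg's theory of Pólya frequency functions and an analysis of three weighted nodes.

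**Key words.** maximum entropy, relative entropy, meshfree methods, variation diminution, shape preservation, Pólya frequency functions

**AMS subject classifications.** 41A29, 41A36, 65D15, 62B10, 62E10

**1. Background and formulation.** Let $x^1,\dots,x^n$ be distinct nodes in $\mathbb R^d$ whose convex hull $D=\operatorname{con}(x^1,\dots,x^n)$ has non-empty interior. A convex approximation scheme replaces a function $u$, with nodal values $u_i=u(x^i)$, by

$$u^h(x)=\sum_{i=1}^n p_i(x)u_i,\qquad x\in D, \tag{1.1}$$

where the basis functions satisfy

$$p_i(x)\ge0,\qquad \sum_{i=1}^n p_i(x)=1,\qquad \sum_{i=1}^n p_i(x)x^i=x. \tag{1.2}$$

Maximum-entropy schemes select the solution of (1.2) that is closest, in relative entropy, to a prior. Sukumar [10] used the uniform prior, Arroyo and Ortiz [1] used Gaussians, and general priors were introduced in [11, 13]. Sukumar and Wets [12] showed that continuity does not single out any of these choices: every continuous prior for which the problem is well-posed gives continuous basis functions.

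We ask whether there is a similar freedom when the *shape* of the data is to be preserved. Which priors turn monotone data into a monotone function, or give basis functions with a single hump? The answer, among bounded continuous radial priors that are positive precisely on a ball or on the whole space, is the family of [1, 10] and nothing else.

**1.1. Variation diminution.** Let $S(u)$ be the number of sign changes of a real sequence, with zeros discarded. For a function on an interval, $S$ is the supremum of this number over finite increasing samples. It is lower semicontinuous under pointwise convergence. A basis associated with nodes $x^1<\dots<x^n$ is *variation diminishing* if

$$S\Big(\sum_i u_ip_i\Big)\le S(u_1,\dots,u_n)\qquad\text{for all } u\in\mathbb R^n. \tag{1.3}$$

Bernstein polynomials and B-splines are the standard examples [5]. Variation diminishing behavior is also cited as a benefit of non-negative entropy approximants, for example in [3]. By itself, however, non-negativity only keeps $u^h$ within the range of the data.

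If the last constraint in (1.2) is dropped, the closest point to the prior is the Shepard basis $m_i/\sum_jm_j$, and many priors preserve shape. Pinelis [7] proved that, for an integrable kernel on the line, this basis preserves monotonicity exactly when the kernel is log-concave. It is variation diminishing whenever the kernel is one of Schoenberg's Pólya frequency functions [5, 8, 9], an infinite-dimensional class that contains $e^{-|t|}$ and $1/\cosh t$. Our results show that imposing linear precision reduces the even members of both classes to the Gaussians.

The good behavior of the Gaussian is classical in other terminology. Its basis functions form an exponential family, and such families are totally positive on the line; see [5], and [16] for the related toric-Bernstein bases. The contribution here is the converse, for which we know of no earlier result. Related characterizations of the Gaussian occur in scale-space filtering [2] and in Gauss's theorem on maximum likelihood [14].

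**1.2. Variational formulation and results.** Given an even function $w:\mathbb R\to\mathbb R_+$, let $p(x)$ solve

$$\min_{p}\ \sum_{i=1}^n p_i\ln\frac{p_i}{m_i(x)}\quad\text{subject to (1.2)},\qquad m_i(x)=w(|x-x^i|). \tag{1.4}$$

Here $0\ln0=0$, and $p_i$ must vanish when $m_i(x)=0$. A node is *active* at $x$ if $m_i(x)>0$. Following [12], the nodal set is *well-posed* if each $x\in D$ lies in the convex hull of the nodes active at $x$. Strict convexity then gives a unique solution. We call $w$ *Gaussian* if $w(t)=ce^{-\beta t^2}$ with $c>0$ and $\beta\ge0$, so the uniform prior is included.

The characterization is Theorem 2.8, which is proved under Assumption 2.1. Its part on variation diminution uses only equally spaced nodes, with spacing small relative to the width of the prior. Its other parts concern all well-posed nodal sets. The counterexamples for those parts contain tight clusters, and we make no claim about monotonicity under a prescribed bound on the mesh ratio. Section 3 gives explicit examples and shows that the oscillation is unbounded for compactly supported priors. It also shows that for $d\ge2$ no prior in our class guarantees that nodal interpolation is solvable.

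**2. Characterization of the Gaussian prior.** The following is in force throughout.

ASSUMPTION 2.1 (radial prior). *The function $w:\mathbb R\to\mathbb R_+$ is even, bounded and continuous, and $\{w>0\}=(-R,R)$ for some $R\in(0,\infty]$.*

We write $V=-\ln w$ on $(-R,R)$. A nodal set on the line whose consecutive gaps are smaller than $R$ is well-posed. Moreover, each interior point of $D$ then has active nodes strictly on both sides.

We need one substantial result from the literature; see [8, 9] or [4, Chapter IV].

THEOREM 2.1 (Schoenberg). *Let $g\ge0$ have integral one on $\mathbb R$, and suppose that $S(g*f)\le S(f)$ for every bounded continuous $f$. Then, in an open strip containing the imaginary axis,*

$$\int_{\mathbb R}e^{-st}g(t)\,dt=\frac1{\Psi(s)},\qquad \Psi(s)=e^{-\gamma s^2+\delta s}\prod_k(1+\delta_ks)e^{-\delta_ks}, \tag{2.1}$$

*where $\gamma\ge0$, the numbers $\delta,\delta_k$ are real, and $0<\gamma+\sum_k\delta_k^2<\infty$.*

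We also record two standard facts about relative entropy. For points $y^1,\dots,y^k\in\mathbb R^d$, not necessarily distinct, and $\mu\in\mathbb R^k_+$, set $C=\operatorname{con}(y^j\mid\mu_j>0)$. For $x\in C$, let $P(x,y,\mu)$ minimize $\sum_jp_j\ln(p_j/\mu_j)$ over the probability vectors with $\sum_jp_jy^j=x$.

LEMMA 2.2 (form and stability of the minimizer).

(a) *If $x\in\operatorname{int}C$, then $P_j=\mu_je^{\lambda\cdot(y^j-x)}/Z$, where $Z$ is the normalizing constant and $\lambda$ is the unique solution of*

$$\sum_j\mu_j(y^j-x)e^{\lambda\cdot(y^j-x)}=0. \tag{2.2}$$

*At such a point, $\lambda$ and $P$ are continuous in $(x,y,\mu)$.*

(b) *If $\mu'$ has the same zero entries as $\mu$, then for all $x\in C$,*

$$|P(x,y,\mu)-P(x,y,\mu')|^2\le\sum_{\mu_j>0}\big(\ln\mu_j-\ln\mu_j'\big)^2.$$

*Proof.* For $x\in\operatorname{int}C$, the function $\lambda\mapsto\sum_j\mu_je^{\lambda\cdot(y^j-x)}$ is coercive and has a positive definite Hessian. Hence (2.2) has a unique solution, which is continuous in the data by the implicit function theorem. The resulting $P$ is feasible. The objective at any feasible $p$ equals $\sum_jp_j\ln(p_j/P_j)-\ln Z$, which is smallest at $p=P$.

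For (b), let $f,f'$ be the two objectives and $P,P'$ their minimizers. The Hessian $\operatorname{diag}(1/p_j)$ dominates the identity, so both $f(P')-f(P)$ and $f'(P)-f'(P')$ are at least $\frac12|P-P'|^2$. Adding gives $|P-P'|^2\le\sum_{\mu_j>0}(P'_j-P_j)\ln(\mu'_j/\mu_j)$. Now apply the Cauchy-Schwarz inequality. □

We begin with sufficiency. The gradient formula in the next proof is due to Arroyo and Ortiz [1].

PROPOSITION 2.3 (the Gaussian prior). *Let $w$ be Gaussian. In every dimension, $p_i$ is non-decreasing along each segment in $D$ directed toward $x^i$. For $d=1$, the basis is variation diminishing, and if $u$ is non-decreasing, convex or 1-Lipschitz, then so is $u^h$.*

*Proof.* The basis functions are continuous on $D$ [1, 12], so it suffices to work in the interior. There, Lemma 2.2(a) gives

$$p_i(x)=\frac{g_ie^{\theta\cdot x^i}}{\sum_jg_je^{\theta\cdot x^j}},\qquad g_i=e^{-\beta|x^i|^2},\quad\theta=\lambda+2\beta x. \tag{2.3}$$

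The map $\theta\mapsto x=\sum_ip_ix^i$ has the positive definite Jacobian $H=\sum_ip_i(x^i-x)(x^i-x)^{\mathsf T}$. Therefore $\theta$ is a smooth function of $x$, and $\nabla p_i=p_iH^{-1}(x^i-x)$. In particular $(x^i-x)\cdot\nabla p_i\ge0$, which is the first assertion.

Let $d=1$. Since $\theta$ increases with $x$, Descartes' rule of signs for exponential sums gives (1.3). Next,

$$(u^h)'=\frac{\sum_{i<j}p_ip_j(u_j-u_i)(x^j-x^i)}{\sum_{i<j}p_ip_j(x^j-x^i)^2}$$

is an average of difference quotients of $u$. This proves the assertions on monotone and Lipschitz functions.

Finally, let $u$ be convex and fix $x$. After subtracting an affine function, we may assume $u^h(x)=(u^h)'(x)=0$, that is, $\sum_ip_iu_i=\sum_ip_iu_ix^i=0$. Let $a$ and $b$ be the first and last nodes at which $u\le0$. Differentiating (2.3) twice gives

$$H^2(u^h)''(x)=\sum_ip_iu_i(x^i)^2=\sum_ip_iu_i(x^i-a)(x^i-b).$$

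Every term in the last sum is non-negative. □

We turn to necessity, first on uniform grids. At nodes far from the boundary, the entropy correction is negligible, which leads to Schoenberg's class. We then show that for a non-Gaussian member of that class, the correction would also have to vanish between the nodes, and that this is impossible.

PROPOSITION 2.4 (uniform grids). *If $w$ is not Gaussian, there is $h_0\in(0,R)$ such that, for every $h\in(0,h_0)$, the basis on $\{0,h,\dots,Nh\}$ fails to be variation diminishing for all sufficiently large $N$.*

*Proof.* Call $h\in(0,R)$ *good* if the basis is variation diminishing for infinitely many $N$. We suppose that there are arbitrarily small good $h$, and prove that $w$ is Gaussian.

*Step 1: the multiplier at the nodes.* Fix a good $h$. After translation, the basis is variation diminishing on a sequence of grids $\{jh\mid -A_\nu\le j\le B_\nu\}$ with $A_\nu,B_\nu\to\infty$. Let $\lambda_\nu(x)$ be the corresponding multiplier. By (2.2), for fixed $k\in\mathbb Z$ and large $\nu$, the number $\lambda_\nu(kh)$ is the zero of the increasing function

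$$F_\nu(\lambda)=\sum_{l=-A_\nu-k}^{B_\nu-k}l\,w(lh)e^{\lambda lh}.$$

Put $M_\nu=\min(A_\nu+k,B_\nu-k)$, and pair the terms $l$ and $-l$ for $1\le l\le M_\nu$. For every $\epsilon>0$, this gives

$$\min\{F_\nu(\epsilon),-F_\nu(-\epsilon)\}\ge2w(h)\sinh(\epsilon h)-(\sup w)\sum_{l>M_\nu}le^{-\epsilon lh}.$$

The right side is positive for large $\nu$. Hence

$$\lambda_\nu(kh)\to0\qquad\text{for every }k\in\mathbb Z. \tag{2.4}$$

For finitely supported data $(u_j)$, the value $u^h(kh)$ has the sign of $\sum_ju_jw(kh-jh)e^{\lambda_\nu(kh)(j-k)h}$. From (1.3), (2.4) and lower semicontinuity,

$$S\Big(k\mapsto\sum_ju_jw(kh-jh)\Big)\le S(u). \tag{2.5}$$

*Step 2: reduction to Schoenberg's class.* Suppose first that $R=\infty$. By (2.5), the sequence $w(kh+h)-\rho w(kh)$ changes sign at most once for each $\rho>0$. Thus $w(kh+h)/w(kh)$ is monotone in $k$, and the sequence $V(kh)$ is convex or concave. It is bounded below, and a concave sequence on $\mathbb Z$ that is bounded below is constant. So it is convex in either case. Letting $h\to0$ through good values shows that $V$ is convex.

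If $V$ is constant, we are done. Otherwise, the even convex function $V$ grows at least linearly, and $w$ decays exponentially. Thus, for finite or infinite $R$, we may assume that $w$ is integrable, and normalize its integral to one.

Let $f$ be continuous with compact support. Apply (2.5) to $u_j=hf(jh)$, and let $h\to0$ through good values. The Riemann sums converge locally uniformly, so $S(w*f)\le S(f)$. Multiplying by non-negative cutoff functions extends this inequality to all bounded continuous $f$. Hence $w$ has the representation (2.1). If all $\delta_k$ vanish, then $w$, being even and continuous, is Gaussian.

*Step 3: the multiplier between the nodes.* Suppose that some $\delta_k\ne0$. Then the entire function $\Psi$ has a zero, so the Laplace transform of $w$ cannot be entire. It follows that $R=\infty$ and that the convex function $V$ has a finite limiting slope $\sigma>0$. Fix a good $h$. Then

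$$\Delta(t):=V(t+h)-V(t)\to\sigma h\qquad(t\to+\infty). \tag{2.6}$$

On the $\nu$th grid, index the basis functions by $j$ and take $j=B_\nu-1$. For every $\rho>0$, the function $p_{j+1}-\rho p_j$ changes sign at most once. Therefore

$$\ln\frac{p_{j+1}(x)}{p_j(x)}=h\lambda_\nu(x)-\Delta(jh-x)$$

is monotone in the interior of $D$. By (2.4) and (2.6), its values at $x=0$ and $x=h$ both tend to $-\sigma h$. So does its value at every $x\in[0,h]$. Using (2.6) again, we obtain $\lambda_\nu(x)\to0$ on $[0,h]$.

Since $w$ decays exponentially, dominated convergence in (2.2) yields

$$\sum_{j\in\mathbb Z}(jh-x)\,w(jh-x)=0,\qquad0\le x\le h.$$

Multiply by $e^{2\pi\mathrm ix/h}$ and integrate over $[0,h]$. The result is $\int t\,w(t)e^{-2\pi\mathrm it/h}dt=0$. In other words, the Fourier transform satisfies $\hat w'(2\pi/h)=0$. But (2.1) gives

$$|\hat w(\xi)|^2=e^{-2\gamma\xi^2}\prod_k(1+\delta_k^2\xi^2)^{-1},$$

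which is positive and has a strictly negative logarithmic derivative at every $\xi>0$. This contradiction completes the proof. □

For scattered nodes, it is convenient to allow weights. Let $y^1<\dots<y^k$ have gaps smaller than $R$, let $c_1,\dots,c_k>0$, and denote by $q_j$ the basis functions for the priors $c_jw(x-y^j)$. Integer weights can be imitated by ordinary nodes.

LEMMA 2.5 (clusters). *Let the $c_j$ be positive integers, and consider the unweighted nodes $y^j+l\epsilon$, $0\le l<c_j$. For small $\epsilon>0$, they are distinct and their gaps are smaller than $R$. As $\epsilon\to0$, the basis function of $y^j+l\epsilon$ converges pointwise on $(y^1,y^k)$ to $q_j/c_j$.*

*Proof.* The first assertion is clear. Apply Lemma 2.2(a) at the configuration $\epsilon=0$, in which $y^j$ is repeated $c_j$ times. Its equation (2.2) is that of the weighted problem. □

Call a basis function *unimodal* if $\{x\in D\mid p_i(x)>\ell\}$ is connected for every $\ell$, and *centered* if it attains its maximum at $x^i$. Both properties descend from $\mathbb R^d$ to the line.

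LEMMA 2.6 (thin prisms). *Fix $d\ge1$, and let $q_j$ be the basis functions of unweighted nodes $y^1<\dots<y^k$ with gaps smaller than $R$. If all basis functions on all well-posed nodal sets in $\mathbb R^d$ are unimodal, then*

$$q_j(t_2)\ge\min\{q_j(t_1),q_j(t_3)\}\qquad(t_1<t_2<t_3). \tag{2.7}$$

*If they are all centered, then*

$$q_j(t)\le q_j(y^j)\qquad\text{for all }t. \tag{2.8}$$

*Proof.* Only $d\ge2$ needs an argument. Let $\Sigma\subset\mathbb R^{d-1}$ be a simplex with vertices $v^1,\dots,v^d$ and barycentric coordinates $b_1,\dots,b_d$. Take the nodes $(y^j,\epsilon v^l)$, with basis functions $p_{jl}$. For small $\epsilon$, each cell $[y^j,y^{j+1}]\times\epsilon\Sigma$ has diameter less than $R$, so this set is well-posed.

Fix $t\in[y^1,y^k]$. At the point $(t,\epsilon z)$, $z\in\Sigma$, the constraints do not depend on $\epsilon$. The prior of node $(j,l)$ vanishes if $|t-y^j|\ge R$. Otherwise it tends to $w(t-y^j)>0$, uniformly in $z$.

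For the limiting prior, the minimizer is $q_j(t)b_l(z)$. Indeed, the constraints and the linear part of the objective involve only the two marginals, the second marginal is forced to equal $b(z)$, and a product has the largest entropy for given marginals. Lemma 2.2(b) now gives

$$p_{jl}(t,\epsilon z)\to q_j(t)b_l(z)\qquad\text{uniformly in }z\in\Sigma.$$

Taking $l=1$ and $z=v^1$ proves the assertion on (2.8). If (2.7) fails, choose $\ell$ strictly between its two sides. For small $\epsilon$, the function $p_{j1}$ exceeds $\ell$ at $(t_1,\epsilon v^1)$ and $(t_3,\epsilon v^1)$, but is below $\ell$ on the entire cross-section $t=t_2$. Hence it is not unimodal. □

Three weighted nodes will suffice. A *triple* consists of nodes $y-a,\ y,\ y+b$ with $0<a,b<R$ and weights $1,\ e^\kappa,\ 1$, where $\kappa\in\mathbb R$. Denote its basis functions by $q_-,q,q_+$. The constraints give

$$q_-=\frac{b(1-q)-(x-y)}{a+b},\qquad q_+=\frac{a(1-q)+(x-y)}{a+b}. \tag{2.9}$$

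At an interior point where all three nodes are active, eliminating $\lambda$ and $Z$ in Lemma 2.2(a) gives

$$\ln q-\frac{b\ln q_-+a\ln q_+}{a+b}=\kappa+\frac{bV(x-y+a)+aV(x-y-b)}{a+b}-V(x-y). \tag{2.10}$$

With (2.9) substituted, the left side is strictly increasing in $q$ and is at least $\ln q$. Thus (2.10) determines $q(x)$, and $q(x)\to0$ as $\kappa\to-\infty$. Below, a *modulus* is a non-decreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0+)=0$.

PROPOSITION 2.7 (three nodes). *Each of the following implies that $w$ is Gaussian.*

(i) *There is a modulus $\omega$ such that, for every triple and all $x,x'\in(y-a,y+b)$,*

$$\min(a,b)\,|q(x')-q(x)|\le\omega(|x'-x|). \tag{2.11}$$

(ii) *The function $w$ is differentiable at $0$, and $q\le q(y)$ on $(y-a,y+b)$ for every triple.*

*Proof.* Suppose that $R<\infty$, and take $y=0$, $a=b=3R/4$. At $x'=R/4$ the left node is inactive, so $q(x')=2/3$ for every $\kappa$. For $|x|<R/4$ all three nodes are active, so $q(x)\to0$ as $\kappa\to-\infty$. Taking $x$ close to $x'$ contradicts (i), and taking $x=0$ contradicts (ii). Hence $R=\infty$ in both cases.

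Assume (i). Fix $x,x',y\in\mathbb R$ and put the outer nodes at $\pm L$, so that $a=L+y$ and $b=L-y$. For large $L$, the value $q=1/2$ makes both expressions in (2.9) positive at $x$. We can therefore choose $\kappa=\kappa(L)$ in (2.10) so that $q(x)=1/2$.

By (2.11), $q(x')\to1/2$ as $L\to\infty$. By (2.9), $q_\pm\to1/4$ at both $x$ and $x'$. Subtract the two instances of (2.10), and write $\phi(t)=V(x'-t)-V(x-t)$. The constant $\kappa$ cancels, and we obtain

$$\phi(y)=\lim_{L\to\infty}\frac{(L-y)\phi(-L)+(L+y)\phi(L)}{2L}.$$

This holds for every $y$. So $\phi$ is a pointwise limit of affine functions, and is affine. Since $x,x'$ were arbitrary, the distribution $V''$ is invariant under translation, and hence constant. As $V$ is even and bounded below, $w$ is Gaussian.

Assume (ii), and take $y=0$. Subtract (2.10) at $0$ from (2.10) at $x$, use $q(x)\le q(0)$, and let $\kappa\to-\infty$. By (2.9) and the evenness of $V$,

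$$\begin{aligned}&b\,[V(a+x)-V(a)]+a\,[V(b-x)-V(b)]\\&\qquad\le(a+b)[V(x)-V(0)]-b\ln(1-x/b)-a\ln(1+x/a).\end{aligned}$$

Since $V'(0)=0$, the right side is $o(|x|)$, uniformly for $a,b$ in compact subsets of $(0,\infty)$. Integrate over $a\in[r,r']\subset(0,\infty)$ and $b\in[1,2]$, divide by $|x|$, and let $x\to0$ from each side. The two resulting inequalities combine to give

$$3\,[V(r')-V(r)]=(r'^2-r^2)\,[V(2)-V(1)].$$

Thus $V(r)=V(0)+\beta r^2$, and $\beta\ge0$ because $w$ is bounded. □

For smooth $V$, the last argument amounts to $bV'(a)=aV'(b)$, the relation behind Gauss's characterization of the normal law [14]. We can now assemble the main result.

THEOREM 2.8 (characterization of the Gaussian prior). *Under Assumption 2.1, and for any fixed $d\ge1$, the following are equivalent.*

(a) *$w(t)=ce^{-\beta t^2}$ for some $c>0$ and $\beta\ge0$.*

(b) *There are arbitrarily small $h>0$ for which the basis on $\{0,h,\dots,Nh\}$ is variation diminishing for infinitely many $N$.*

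(c) *On every well-posed nodal set in $\mathbb R$, $u^h$ is non-decreasing whenever $u$ is.*

(d) *On every well-posed nodal set in $\mathbb R$, $u^h$ is convex whenever $u$ is.*

(e) *The approximants of all 1-Lipschitz functions, on all well-posed nodal sets in $\mathbb R$, have a common modulus of continuity.*

(f) *On every well-posed nodal set in $\mathbb R^d$, all basis functions are unimodal.*

*If $w$ is differentiable at $0$, these are also equivalent to:*

(g) *On every well-posed nodal set in $\mathbb R^d$, each basis function attains its maximum at its own node.*

*Proof.* By Proposition 2.3, (a) implies all the other statements. For (f) and (g), note that the non-empty superlevel sets of $p_i$ are star-shaped about $x^i$. Proposition 2.4 shows that (b) implies (a).

Monotonicity, convexity, a given modulus of continuity, and the inequalities (2.7) and (2.8) all survive pointwise limits. The last two also survive multiplication by a positive constant. Hence, if one of these properties holds on all unweighted sets with gaps smaller than $R$, it holds on $(y^1,y^k)$ for integer weights and continuous $u$, by Lemma 2.5. It extends to rational weights by scaling, and to all positive weights by Lemma 2.2(a). We may therefore apply it to triples.

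If (e) holds, take $u(t)=\max\{0,\min(a,b)-|t-y|\}$. Its approximant is $\min(a,b)\,q$, so (2.11) holds.

We claim that each of (c), (d) and (f) makes $q_+$ non-decreasing. The approximant of $\max\{0,t-y\}$ is $bq_+$, which settles (c). Under (d), $q_+$ is convex and non-negative, and it tends to $0$ at the left endpoint, so it is non-decreasing. Under (f), Lemma 2.6 gives (2.7) for $q_+$. Letting $t_3$ tend to the right endpoint, where the constraints force $q_+\to1$, yields $q_+(t_2)\ge q_+(t_1)$.

By reflection, $q_-$ is non-increasing in all three cases. For $x<x'$, (2.9) then gives

$$-\frac{x'-x}{b}\le q(x')-q(x)\le\frac{x'-x}{a},$$

which implies (2.11) with $\omega(t)=t$. Thus each of (c)–(f) implies (a), by Proposition 2.7(i). Finally, (g) implies (2.8) by Lemma 2.6, and Proposition 2.7(ii) applies. □

*Remark 1.* A single spacing would not suffice in (b). Multiply a Gaussian by a positive, continuous, even function of period $h$. On a grid of spacing $h$, this factor is common to all nodes and cancels.

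*Remark 2.* Differentiability cannot be omitted in (g), because $w(t)=e^{-|t|}$ also gives centered basis functions. To see this, let $x\in\operatorname{int}D$ and $\pi=p(x^i)$. Apply Lemma 2.2(a) in $D$ and in the smallest face containing $x^i$. For the nodes of that face,

$$\ln(p_j(x)/\pi_j)=|x^i-x^j|-|x-x^j|+\ell(x^j)$$

with $\ell$ affine. The Jensen and triangle inequalities give

$$0\ge\sum_{\pi_j>0}\pi_j\ln\frac{p_j(x)}{\pi_j}\ge-|x-x^i|+\ell(x^i)=\ln\frac{p_i(x)}{p_i(x^i)}.$$

**3. Examples.** We first illustrate Theorem 2.8 with the quartic prior used in [12],

$$w(t)=(1-|t|)^3(1+3|t|)\quad(|t|\le1),\qquad w(t)=0\quad(|t|>1).$$

All the computations are exact.

Take the 33 nodes $j/4$, $0\le j\le32$. At a node with $3\le j\le29$, the seven active nodes are symmetric about it, so $\lambda=0$. The non-zero basis function values there are $(13,80,189,256,189,80,13)/820$. As in Lindeberg's analysis of discrete smoothing kernels [6], we test with a sum of two frequencies:

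$$u_j=(-1)^j\Big(\frac23+\cos\frac{\pi j}4\Big),\qquad u^h(j/4)=\frac{(-1)^j}{820}\Big(8+(256-176\sqrt2)\cos\frac{\pi j}4\Big)\quad(3\le j\le29).$$

The data change sign six times in each period of eight, hence 24 times in all. Since $0<256-176\sqrt2<8$, the approximant changes sign at least 26 times.

Next, place the weights $5,1,5$ at $-2/3,\ 0,\ 2/3$. Since $w(2/3)=1/9$, the middle basis function has $q(0)=9/19$. At $\pm1/3$ only two nodes are active, so $q(\pm1/3)=1/2$. By Lemma 2.5, there is an ordinary set of eleven nodes on which one basis function is lower at its own node than at a point on either side.

With more nodes, the oscillation can be made arbitrarily large for any compactly supported prior. By contrast, a Gaussian prior turns a unit step into a monotone function of total variation one.

PROPOSITION 3.1 (unbounded oscillation). *Let Assumption 2.1 hold with $R<\infty$, and let $N\ge1$. There are a well-posed nodal set in $[-R,2R]$ and points $t_1<\dots<t_{2N}$ such that the approximant of the unit step at $R/4$ satisfies*

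$$u^h(t_{2k-1})>\tfrac25,\qquad u^h(t_{2k})<\tfrac1{10}\qquad(k=1,\dots,N).$$

*In particular, its total variation exceeds $3N/10$. On the same nodal set, some basis function has a superlevel set with at least $N$ components.*

*Proof.* Rescale so that $R=1$. For small $\delta>0$, let $t_j=j\delta$. Take the nodes $0$, $\pm\frac12$ and

$$a_k=-1+(2k-\tfrac12)\delta,\qquad b_k=1+(2k-\tfrac32)\delta\qquad(k=1,\dots,N).$$

Their gaps are smaller than one. At $t_j$, the node $a_k$ is active exactly when $j\le2k-1$, and $b_k$ is active exactly when $j\ge2k-1$. With $K=2N+2$, assign the costs

$$g(0)=0,\qquad g(\pm\tfrac12)=K,\qquad g(a_k)=2k,\qquad g(b_k)=-2k-1,$$

and give the node $y$ the weight $M^{K-g(y)}$, where $M$ is a large integer.

On its feasible set, the objective at $t_j$ is $(\ln M)\sum_yq_y\,(g(y)-K)$ plus a term bounded independently of $M$. So, as $M\to\infty$, every cluster point of $q(t_j)$ minimizes the mean cost among probability vectors on the active nodes with mean $t_j$. Suppose that an affine function agrees with $g$ at two active nodes on opposite sides of $t_j$, and lies strictly below $g$ at the other active nodes. Then this linear program has a unique solution, supported on those two nodes.

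At $t_{2k-1}$, interpolate $g$ at $a_k$ and $b_k$. As $\delta\to0$, the interpolant tends to $t\mapsto-\frac12-(2k+\frac12)t$. For small $\delta$, it is strictly below $g$ at $0$, at $\pm\frac12$, at $a_l$ for $l>k$, and at $b_l$ for $l<k$. These are all the other active nodes.

At $t_{2k}$, interpolate $g$ at $0$ and $b_k$. The interpolant tends to $t\mapsto-(2k+1)t$. For small $\delta$, it is strictly below $g$ at the other active nodes, namely $\pm\frac12$, $a_l$ for $l>k$, and $b_l$ for $l<k$.

Choose $\delta$ small and then $M$ large. At $t_{2k-1}$, the masses at $a_k$ and $b_k$ are both as close to $1/2$ as we wish. At $t_{2k}$, the mass at $0$ is as close to $1$ as we wish. This proves both assertions for the weighted nodes, the second with the basis function of $0$. Lemma 2.5 transfers these finitely many strict inequalities to unweighted nodes. □

Our last example shows a limit to what the Gaussian provides. On the line, its collocation matrix $[p_j(x^i)]$ is always invertible: the endpoint rows are coordinate vectors, and by (2.3) the interior block is a rescaled generalized Vandermonde matrix. Uncorrected Gaussians with $\beta>0$ give invertible interpolation matrices in every dimension [15]. The corrected ones do not.

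PROPOSITION 3.2 (singular collocation matrices). *Under Assumption 2.1, for every $d\ge2$ there is a well-posed set of $d+4$ nodes in $\mathbb R^d$ for which $[p_j(x^i)]$ is singular.*

*Proof.* First let $d=2$ and let the prior be uniform. For $s\in[1,9/4]$, put

$$\tau^1=(1,4),\quad\tau^2=(s,s),\quad\tau^3=(4,1),\qquad z^i=\tfrac14(\tau^i+\tau^1+\tau^2+\tau^3).$$

Take the vertices $0,e_1,e_2$ and, for small $\epsilon>0$, the interior nodes $\epsilon z^1,\epsilon z^2,\epsilon z^3$. The rows belonging to vertices are coordinate vectors, so only the interior $3\times3$ block matters.

At $x=\epsilon z^i$, write $(e^{\lambda_1},e^{\lambda_2})=\epsilon t$, and take logarithms of vectors componentwise. Equation (2.2) becomes

$$t+\sum_jE_jz^j=\Big(1+\epsilon t_1+\epsilon t_2+\sum_jE_j\Big)z^i,\qquad E_j=\exp\big(\eta(z^j_1+z^j_2)+\epsilon z^j\cdot\ln t\big),$$

where $\eta=\epsilon\ln\epsilon$. For $\epsilon=\eta=0$, it reads $t=\tau^i$. By the implicit function theorem, with parameters $(\epsilon,\eta)$, its solution $t^i$ tends to $\tau^i$.

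After positive scalings of rows and columns, the block has entries $\exp\big(\epsilon(z^j-z^2)\cdot(\ln t^i-\ln t^2)\big)$. Its second row and column consist of ones. Subtracting that row from the others, we find the determinant

$$\begin{aligned}&\epsilon^2\det(z^1-z^2,\,z^3-z^2)\,\det(\ln\tau^1-\ln\tau^2,\,\ln\tau^3-\ln\tau^2)+o(\epsilon^2)\\&\qquad=\tfrac38(\ln4)\,\epsilon^2\,(2s-5)\ln(s/2)+o(\epsilon^2).\end{aligned}$$

For a small fixed $\epsilon$, this is positive at $s=1$ and negative at $s=9/4$.

For a general $w$, shrink all these configurations by a common small factor. All nodes become active throughout $D$, and the priors approach the constant $w(0)$. By Lemma 2.2(b), the two signs persist. By Lemma 2.2(a), the determinant is continuous in $s$, so it vanishes for some $s\in(1,9/4)$.

For $d>2$, add small multiples of $e_3,\dots,e_d$ as further vertices. The first six nodes lie on a face of the new convex hull, on which (1.4) is unchanged, so the determinant is still zero. □
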